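\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lrs}{\lambda_{\mathrm{LR}}}
\newcommand{\Sf}{S_{\mathrm{face}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Size of the likelihood ratio test with inequality-constrained nuisance parameters in the Gaussian limit experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

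\begin{document}
\maketitle

\begin{abstract}
\noindent When nuisance parameters are constrained to be nonnegative, the limiting null distribution of the likelihood ratio statistic depends on which of them vanish, so each face of the null cone has its own distribution. A nuisance parameter may also lie a few standard errors from zero, where none of these distributions need apply. We determine how far the face distributions control the size of the test. The setting is the Gaussian limit experiment with $p$ nonnegative parameters of interest, $m$ nonnegative nuisance parameters and an arbitrary known, nonsingular covariance matrix. For $m=1$ the face distributions give the exact size at every critical value. For any $m$ they give it within a factor $2^m$. For a fixed covariance matrix this factor can be replaced by one that tends to one at small levels, and we find the exact leading term of the size. Exponential growth in $m$ cannot be avoided. For large $m$ there are problems with $p=1$ and covariance arbitrarily close to the identity in which the rejection probability is exponentially small on every face, while the size is exponentially close to one. Finally, approximating the smallest valid critical value within a factor $m^{1/3}$ is NP-hard, again even for $p=1$ and covariance close to the identity.
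\end{abstract}

\section{Introduction}

\citet{Chernoff} expressed the limit of the likelihood ratio statistic $\lrs$ at a boundary point through the distances from a Gaussian vector to two tangent cones. If the null cone is a linear space and the alternative cone is convex, this limit is a mixture of chi-squared distributions, written $\bar\chi^2$, whose weights are conic intrinsic volumes \citep{Kudo,Shapiro,TK}. A single distribution then calibrates the test.

Nonnegative nuisance parameters change the picture. With $m$ of them, the null cone has $2^m$ faces, one for each choice of the nuisance parameters that vanish. Each face has its own limit, which we call a \emph{face distribution}. \citet{SL} and \citet{KS} worked out low-dimensional cases. \citet{BS}, the starting point of this paper, allows arbitrary numbers of parameters, with exact weights in the orthogonal case and approximate weights under positive correlation. \citet{Lee} decompose the limit according to the active constraints, and \citet{KG} show that bounded nuisance parameters matter in current analyses of the cosmic microwave background.

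These distributions are wanted in order to calibrate a test, and the nuisance parameters are unknown. The natural remedy is to use the largest of the face critical values. However, nuisance parameters at distance of order $n^{-1/2}$ from zero produce a continuum of further limits, and the size is a supremum over all of them \citep{AG,MAR}. The least favourable value is known under special geometric conditions. It is the vertex for non-oblique hypotheses, and it lies at infinity when the null is a face of an acute cone; see \citet{WR}, \citet{MS}, \citet{MRS} and \citet{HW}. For general information matrices, existing methods avoid the maximization by a Bonferroni step \citep{FS,CMPR} or by conditioning \citep{Ketz,Fry}, or they treat it as a numerical problem \citep{Batlle}. We know of no general result that says whether the face distributions control the size.

This paper answers that question in three parts. First, with one nonnegative nuisance parameter they control it exactly. For any number of parameters of interest, any covariance matrix and any critical value, the rejection probability is a quasi-convex function of the nuisance parameter. Its supremum is therefore at zero or at infinity (Theorem~\ref{thm:one}).

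Second, for any $m$ we bound the size from both sides by the $\bar\chi^2$ tails of explicit polyhedral cones. It follows that the size is at most $2^m$ times the largest face rejection probability (Theorem~\ref{thm:bounds}). For each fixed covariance matrix the ratio of the two tends to one as the critical value $c$ grows, and both are asymptotic to $\omega\Pr(\chi^2_d>c)$, with an explicit integer $d$ and Gaussian angle $\omega$ (Theorem~\ref{thm:tail}). No sign condition on the correlations is needed.

Third, with many nuisance parameters the face distributions can fail completely. For all large $m$ we construct a problem with one parameter of interest, and covariance as close to the identity as we please, in which a critical value has rejection probability at most $e^{-\eta m}$ on every face and size at least $1-e^{-\eta m}$ (Theorem~\ref{thm:fail}). Here $\eta>0$ depends only on the permitted distance from the identity. In the same class of problems, it is NP-hard to approximate the smallest valid critical value within a factor $m^{1/3}$ (Theorem~\ref{thm:hard}). Both constructions use correlations of both signs.

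All statements concern the Gaussian limit experiment with a known positive definite covariance matrix. They hold at every sample size for normal observations with known covariance. We do not treat the passage from a general model to this limit.

\section{Background and notation}

Let $K=p+m$ with $p,m\ge1$. The parameters of interest (PoIs) are indexed by $\cP=\{1,\dots,p\}$ and the nuisance parameters by $\cN=\{p+1,\dots,K\}$. Under local asymptotic normality, the limit experiment for the local parameter $h=(\psi,\gamma)$ consists of one observation
\[
Z=h+W,\qquad W\sim N_K(0,\Sigma),
\]
where $\Sigma$ is the inverse Fisher information. If there are further, unconstrained nuisance parameters, $\Sigma$ is the corresponding block of the inverse. We test $\psi=0$, $\gamma\ge0$ against $\psi\ge0$, $\gamma\ge0$. The two cones are $C_0=\{0\}\times\R_+^m$ and $C=\R_+^K$.

Orthogonality, distances, projections $P_D$ and polar cones $D^\circ$ refer to the inner product $\langle x,y\rangle=x^\top\Sigma^{-1}y$ and its norm $\|\cdot\|$, for which $W$ is standard Gaussian. We write $|\cdot|$ for the ordinary Euclidean norm, $\|\cdot\|_\op$ for the ordinary spectral norm, and $e_1,\dots,e_K$ for the canonical basis. For a closed convex cone $D$, the residual $z-P_Dz$ lies in $D^\circ$ and is orthogonal to $P_Dz$, and
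\begin{equation}\label{eq:var}
\|P_Dz\|^2=\max_{x\in D}\{2\langle z,x\rangle-\|x\|^2\}=\|z\|^2-\dist^2(z,D).
\end{equation}
The statistic is $\lrs(Z)=\|P_CZ\|^2-\|P_{C_0}Z\|^2$.

Throughout, $c>0$ and $\bar F_j(c)=\Pr(\chi^2_j>c)$. For a polyhedral cone $D$ with intrinsic volumes $w_j(D)$,
\begin{equation}\label{eq:chibar}
\Pr\{\|P_DW\|^2>c\}=\sum_{j=1}^{\dim D}w_j(D)\,\bar F_j(c),
\end{equation}
and the top weight is the probability that the projection of $W$ on the span of $D$ falls in $D$ \citep{Shapiro}.

Under the null value $h=(0,\gamma)$, the statistic equals
\[
\lambda_\gamma=\min_{x_\cP=0,\ x_\cN\ge-\gamma}\|W-x\|^2-\min_{x_\cP\ge0,\ x_\cN\ge-\gamma}\|W-x\|^2 .
\]
This makes sense for $\gamma\in[0,\infty]^m$, where an infinite entry removes a constraint. For $A\subseteq\cN$, let $\gamma^A$ be infinite on $A$ and zero elsewhere, and let $L_A=\operatorname{span}(e_i:i\in A)$. Then $\lambda_{\gamma^A}$ is the statistic for the tangent cones $C_0+L_A$ and $C+L_A$, evaluated at $W$. Its law is the face distribution in which the nuisance parameters in $A$ are interior and the others are on the boundary.

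Put $R(\gamma,c)=\Pr(\lambda_\gamma>c)$. We compare the \emph{size} and the \emph{face size},
\[
S(c)=\sup_{\gamma\in[0,\infty)^m}R(\gamma,c),\qquad \Sf(c)=\max_{A\subseteq\cN}R(\gamma^A,c).
\]
For each value of $W$, replacing the infinite entries of $\gamma$ by sufficiently large finite ones leaves $\lambda_\gamma$ unchanged. Hence $R(\gamma^A,c)$ is a limit of rejection probabilities at finite points, and $\Sf(c)\le S(c)$. The smallest valid critical value at level $\alpha$ is $c_\alpha=\inf\{c:S(c)\le\alpha\}$.

\section{One nuisance parameter}

We condition on the statistic that is sufficient for the nuisance parameter under the null. To remove the conditioning we need the following form of the variation-diminishing property of the normal density $\varphi$ \citep{Karlin}.

\begin{lemma}\label{lem:vd}
Let $a:\R\to[0,1]$ be such that $\{a>t\}$ is an interval for every $t$, and let $\bar a(\gamma)=\int a(s)\varphi(s-\gamma)\,ds$. If $\gamma_1<\gamma<\gamma_2$, then $\bar a(\gamma)\ge\min\{\bar a(\gamma_1),\bar a(\gamma_2)\}$.
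\end{lemma}

\noindent Appendix 1 contains the proofs of all the lemmas.

\begin{theorem}[The least favourable value is an endpoint]\label{thm:one}
Let $m=1$, and let $p$, $\Sigma$ and $c$ be arbitrary. Whenever $0\le\gamma_1\le\gamma\le\gamma_2\le\infty$,
\[
R(\gamma,c)\le\max\{R(\gamma_1,c),R(\gamma_2,c)\}.
\]
In particular, $S(c)=\Sf(c)=\max\{R(0,c),R(\infty,c)\}$.
\end{theorem}

\begin{proof}
Rescale the nuisance parameter so that $e=e_K$ has $\|e\|=1$. Write $Z=Te+Y$ with $Y\perp e$. Under the null, $T\sim N(\gamma,1)$ is independent of $Y$, which is standard Gaussian on $e^\perp$. Thus $1-R(\gamma,c)=\bar a(\gamma)$, where
\[
a(s)=\Pr\{\lrs(se+Y)\le c\}.
\]
We examine $a$ on each half-line.

For $s\le0$ and $y\perp e$, the projection of $se+y$ on $C_0=\R_+e$ is zero. Hence $\lrs(se+y)=\|P_C(se+y)\|^2$, which is jointly convex in $(s,y)$ by Eq.~\eqref{eq:var}. The set $\{(s,y):s\le0,\ \lrs(se+y)\le c\}$ is therefore convex. Its indicator times the density of $Y$ is log-concave, and marginals of log-concave functions are log-concave \citep{Prekopa}. So $a$ is log-concave on $(-\infty,0]$.

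For $s\ge0$ we have $\lrs(se+y)=\|y\|^2-\dist^2(se+y,C)$. Since $C+\R_+e\subseteq C$, the distance is nonincreasing in $s$. So $a$ is nonincreasing on $[0,\infty)$.

A set $\{a>t\}$ thus meets $(-\infty,0]$ in an interval, and if it contains a point $s>0$ it contains $[0,s]$. It is therefore an interval. Lemma~\ref{lem:vd} gives the claim for finite $\gamma_2$, and the case $\gamma_2=\infty$ follows by taking the limit.
\end{proof}

\begin{remark}
The theorem has three consequences.

\emph{(i) Calibration.} The larger of the two face critical values is valid for every $\gamma\ge0$, and no smaller constant is. There is no tuning parameter and no Bonferroni loss.

\emph{(ii) Partial knowledge.} If $\gamma$ is known to lie in an interval, only its endpoints need to be examined.

\emph{(iii) Other alternatives.} The proof is unchanged if $\psi$ ranges over any closed convex cone in place of $\R^p_+$. This covers two-sided PoIs and semidefinite constraints.
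\end{remark}

\section{Any number of nuisance parameters}

\subsection{Bounds at every level}

Face distributions need not be $\bar\chi^2$ mixtures, even for $p=m=1$ \citep{BKD}. Nevertheless, the size is governed by the intrinsic volumes of the following cones. The cone $D_\emptyset=C\cap C_0^\circ$ is familiar from the theory of non-oblique hypotheses.

\begin{definition}
For $A\subseteq\cN$, let
\begin{align*}
D_A&=(C+L_A)\cap(C_0+L_A)^\circ\\
&=\{v\in L_A^\perp:\ v_i\ge0\ \text{for } i\notin A,\ \ \langle v,e_i\rangle\le0\ \text{for } i\in\cN\setminus A\}.
\end{align*}
Let $Q_A(c)=\sum_jw_j(D_A)\bar F_j(c)$ be its $\bar\chi^2$ tail. Let $\omega_A=\Pr\{P_{L_A^\perp}W\in D_A\}$ be its Gaussian angle in $L_A^\perp$, and put $\cA=\{A:\omega_A>0\}$.
\end{definition}

Write $J=\{1,\dots,K\}\setminus A$. The vectors of $L_A^\perp$ are those of the form $v=\Sigma t$ with $t_A=0$. For these, $v_J=\Sigma_{JJ}t_J$ and $\langle v,e_i\rangle=t_i$. Projection on $L_A^\perp$ does not change the coordinates in $J$, so
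\begin{equation}\label{eq:omega}
\omega_A=\Pr\bigl\{W_J\ge0,\ \ (\Sigma_{JJ}^{-1}W_J)_i\le0\ \text{for all } i\in\cN\setminus A\bigr\}.
\end{equation}
Each inequality that defines $D_A$ involves a nonzero linear functional on $L_A^\perp$. Hence $A\in\cA$ exactly when some $v\in L_A^\perp$ satisfies all of them strictly, and such vectors then form the relative interior of $D_A$. In particular, $\cN\in\cA$.

\begin{lemma}\label{lem:path}
(a) For every $A\subseteq\cN$, $\lambda_{\gamma^A}\ge\|P_{D_A}W\|^2$.

(b) Let $\gamma\in[0,\infty)^m$ and $Z=(0,\gamma)+W$. Then $\lambda_\gamma\le\max_{A\in\cA}\|P_{D_A}Z\|^2$, and $\|P_{D_A}Z\|\le\|P_{D_A}W\|$ for every $A$.
\end{lemma}

\begin{theorem}[Two-sided $\bar\chi^2$ bounds]\label{thm:bounds}
For all $p$, $m$, $\Sigma$ and $c$,
\[
\max_{A\in\cA}Q_A(c)\ \le\ \Sf(c)\ \le\ S(c)\ \le\ \sum_{A\in\cA}Q_A(c)\ \le\ 2^m\,\Sf(c).
\]
If one cone $D_B$ contains $D_A$ for all $A\in\cA$, then $S(c)=R(\gamma^B,c)=Q_B(c)$.
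\end{theorem}

\begin{proof}
Lemma~\ref{lem:path}(a) and Eq.~\eqref{eq:chibar} give $Q_A(c)\le R(\gamma^A,c)$. This proves the first and last inequalities. Lemma~\ref{lem:path}(b) and a union bound prove the third. Under the additional hypothesis, part (b) and Eq.~\eqref{eq:var} give $\lambda_\gamma\le\|P_{D_B}W\|^2$, so $S(c)\le Q_B(c)\le R(\gamma^B,c)\le S(c)$.
\end{proof}

The factor $2^m$ does not depend on $p$, $\Sigma$ or the level. With three nonnegative nuisance parameters, for example, a one-sided significance of $5.4\sigma$ on every face guarantees $5\sigma$ for all nuisance values.

\subsection{Small levels}

\begin{definition}
Let $d=\max\{K-|A|:A\in\cA\}$, so that $p\le d\le K$. Call $A\in\cA$ \emph{leading} if $K-|A|=d$, and let $\omega$ be the largest value of $\omega_A$ over the leading sets.
\end{definition}

As in tube formulae, the cones of largest dimension dominate the tail. Theorem~\ref{thm:bounds} leaves a gap between the largest of their angles and the sum of their angles. The next lemma closes it: two leading cones make incompatible demands on one of the nuisance parameters.

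\begin{lemma}\label{lem:lead}
If $A$ and $B$ are distinct leading sets, there is an $i\in B\setminus A$ such that $\langle v,e_i\rangle<0$ on the relative interior of $D_A$, and $v_i<0$ on the relative interior of $D_B$.
\end{lemma}

\begin{theorem}[Exact tail of the size]\label{thm:tail}
For every fixed $p$, $m$ and $\Sigma$,
\[
\lim_{c\to\infty}\frac{S(c)}{\bar F_d(c)}=\lim_{c\to\infty}\frac{\Sf(c)}{\bar F_d(c)}=\omega .
\]
\end{theorem}

\begin{proof}
We have $\bar F_j(c)=o(\bar F_d(c))$ for $j<d$. Hence $Q_A(c)/\bar F_d(c)$ tends to $\omega_A$ if $A$ is leading, and to zero for the other $A\in\cA$. By Theorem~\ref{thm:bounds}, it remains to show that $\limsup S(c)/\bar F_d(c)\le\omega$.

For a leading set $A$ and a finite $\gamma$, put $U_A=P_{L_A^\perp}W$ and
\[
\Omega_A=\{U_A\in D_A,\ \|U_A\|^2>c\},\qquad
E_A=\Omega_A\cap\{\lambda_\gamma>c,\ \|P_{D_A}Z\|^2>c\}.
\]
The event $\Omega_A$ has probability $\omega_A\bar F_d(c)$. It is contained in $\{\|P_{D_A}W\|^2>c\}$, and the difference has probability $o(\bar F_d(c))$. Lemma~\ref{lem:path}(b) therefore gives, uniformly in $\gamma$,
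\begin{equation}\label{eq:sum}
R(\gamma,c)\le\sum_{A\ \text{leading}}\Pr(E_A)+o(\bar F_d(c)).
\end{equation}
Each term of the sum is at most $\omega\bar F_d(c)$. It suffices to prove that, for distinct leading sets $A$ and $B$,
\begin{equation}\label{eq:excl}
\sup_\gamma\ \min\{\Pr(E_A\mid\Omega_A),\ \Pr(E_B\mid\Omega_B)\}\longrightarrow0 ,
\end{equation}
because all terms in Eq.~\eqref{eq:sum} except the largest are then uniformly $o(\bar F_d(c))$.

Conditionally on $\Omega_A$, we can write $W=r\theta+W'$ with independent $r$, $\theta$ and $W'$. Here $\theta$ is uniform on the unit vectors of $D_A$, and $W'$ is standard Gaussian on $L_A$. The radius $r$ is a $\chi_d$ variable conditioned to exceed $\sqrt c$, so $r-\sqrt c\to0$ in probability. The same description holds for $B$. Take $i$ from Lemma~\ref{lem:lead}.

Suppose first that $\gamma_i\ge1$, and condition on $\Omega_A$. On $E_A$ there is a unit vector $v\in D_A$ with $\langle Z,v\rangle>\sqrt c$. Since $v\perp W'$ and $\langle v,e_j\rangle\le0$ for all $j\in\cN$,
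\[
\sqrt c<\langle r\theta+e_i,v\rangle\le\|r\theta+e_i\|\le r+\langle\theta,e_i\rangle+\frac{\|e_i\|^2}{2r}.
\]
The outer inequality does not involve $\gamma$. Its probability tends to zero, because $\langle\theta,e_i\rangle<0$ almost surely.

Suppose next that $\gamma_i<1$, and condition on $\Omega_B$. We have $\dist(Z,C_0)\le\|W\|$, and $C$ lies in the half-space $\{x_i\ge0\}$. With $x_-=\max(-x,0)$, this gives
\[
\lambda_\gamma\le\|W\|^2-\frac{(Z_i)_-^2}{\Sigma_{ii}}\le r^2+\|W'\|^2-\frac{(r\theta_i+W'_i+1)_-^2}{\Sigma_{ii}} .
\]
The last expression does not involve $\gamma$. Since $\theta_i<0$ almost surely, its ratio to $c$ tends in probability to $1-\theta_i^2/\Sigma_{ii}<1$. The probability that it exceeds $c$ thus tends to zero. The two cases prove Eq.~\eqref{eq:excl}.
\end{proof}

\begin{corollary}[Equicorrelation]\label{cor:equi}
Let $\Sigma=(1-\rho)\I_K+\rho\one\one^\top$ with $-1/(K-1)<\rho<1$. If $\rho>0$, then $S(c)=R(\gamma^\emptyset,c)=Q_\emptyset(c)$ for all $c$, and $d=K$. If $\rho\le0$, then $S(c)=R(\gamma^\cN,c)=Q_\cN(c)$ for all $c$, and $d=p$.
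\end{corollary}

\begin{proof}
Put $b_J=\rho/\{1+(|J|-1)\rho\}$, so that $\Sigma_{JJ}^{-1}=(\I-b_J\one\one^\top)/(1-\rho)$. Let $\rho>0$. If $v\in D_A$ and $i\in A$, then $v_i=b_J\sum_{j\in J}v_j\ge0$. Hence $D_A\subseteq D_\emptyset$. The vector with entries $1$ on $\cP$ and a small $\varepsilon>0$ on $\cN$ is interior to $D_\emptyset$, so $d=K$. If $\rho\le0$, then $\Sigma_{JJ}^{-1}$ has nonnegative entries and a positive diagonal, and Eq.~\eqref{eq:omega} gives $\cA=\{\cN\}$. In both cases the last assertion of Theorem~\ref{thm:bounds} applies.
\end{proof}

\begin{remark}
\emph{(i) Which face to use.} At small levels, a leading set with the largest angle gives an asymptotically least favourable face. It is identified by Eq.~\eqref{eq:omega}. The two cases of Corollary~\ref{cor:equi} belong to the classical non-oblique and acute situations, whereas Theorem~\ref{thm:tail} needs no such structure.

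\emph{(ii) A check.} For $p=m=1$ and $\rho>0$, Eq.~\eqref{eq:omega} gives $d=2$ and $\omega=\arcsin(\rho)/(2\pi)$. This is the weight of $\chi^2_2$ found by \citet{KS}.

\emph{(iii) Degrees of freedom.} The rank-based mixture of \citet{BS} has at most $p$ degrees of freedom. Whenever $d>p$, any such mixture understates the size by a factor that diverges as $c\to\infty$. Under positive equicorrelation this already happens at $\gamma=0$, in agreement with the anti-conservative tails reported in that paper.
\end{remark}

\section{Many nuisance parameters}

We now let $m$ grow, with $p=1$. For a positive definite $m\times m$ matrix $G$ and $\beta\in\R^m$, take
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{pmatrix}1&\beta^\top\\ \beta&G+\beta\beta^\top\end{pmatrix},
\qquad\text{so that}\quad \|\Sigma-\I\|_\op\le\|G-\I\|_\op+|\beta|+|\beta|^2 .
\end{equation}
Let $\mu_G(x)$ maximize $2\mu^\top x-\mu^\top G\mu$ over $\mu\ge0$. It is characterized by
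\begin{equation}\label{eq:kkt}
\mu\ge0,\qquad x-G\mu\le0,\qquad \mu^\top(x-G\mu)=0,
\end{equation}
and an entry $x_i=-\infty$ forces $\mu_i=0$. For $X\sim N_m(0,G)$, define
\[
V(\gamma)=\E\,\beta^\top\mu_G(X-\gamma),\qquad\gamma\in[0,\infty]^m .
\]
The vector $\mu_G(X-\gamma)$ represents the Lagrange multipliers of the nuisance constraints in the null fit, and $V(\gamma)$ is the bias that they induce in the score for the PoI. This bias locates the distribution of $\sqrt{\lambda_\gamma}$.

\begin{lemma}\label{lem:bias}
Suppose that $\tau^2=\beta^\top G^{-1}\beta\le1$. For all $\gamma\in[0,\infty]^m$ and $u\ge0$,
\[
\Pr\bigl\{\sqrt{\lambda_\gamma}>V(\gamma)_++u\bigr\}\le e^{-u^2/4},\qquad
\Pr\Bigl\{\sqrt{(1+\tau^2)\lambda_\gamma}\le V(\gamma)-u\Bigr\}\le e^{-u^2/4}.
\]
\end{lemma}

\subsection{Failure of the face distributions}

The main step is to show that the bias need not be largest on a face.

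\begin{lemma}\label{lem:block}
For every $\delta>0$ there are an integer $k$, a positive definite $k\times k$ matrix $G$ with $\|G-\I\|_\op\le\delta$, a vector $\beta\in\R^k$ and a point $\gamma^*\in[0,\infty)^k$ such that
\[
V(\gamma^*)>\max_{\gamma\in\{0,\infty\}^k}V(\gamma).
\]
\end{lemma}

The construction has two constraints, $a$ and $b$, which compete in the null fit: the multiplier of one lowers that of the other. Many weak auxiliary constraints make the violations of $a$ and $b$ negatively correlated. Constraint $a$ then adds to the bias, on average, only when it is strongly violated, because $b$ is then likely to be inactive. A finite positive value of $\gamma_a$ selects these events.

\begin{theorem}[The face distributions do not control the size]\label{thm:fail}
Let $p=1$. For every $\delta>0$ there are $\eta>0$ and $m_0$ such that, for every $m\ge m_0$, some positive definite $\Sigma$ with $\|\Sigma-\I\|_\op\le\delta$ and some $c>0$ satisfy
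\[
\Sf(c)\le e^{-\eta m}\qquad\text{and}\qquad S(c)\ge1-e^{-\eta m}.
\]
\end{theorem}

\begin{proof}
Take $k$, $G$, $\beta$ and $\gamma^*$ from Lemma~\ref{lem:block}, with $\delta/2$ in place of $\delta$. Let $v^*=V(\gamma^*)$, and let $v$ be the maximum of $V$ over $\{0,\infty\}^k$. Then $v^*>v\ge V(\infty,\dots,\infty)=0$. For $m\ge k$, put $N=\lfloor m/k\rfloor$ and apply Eq.~\eqref{eq:Sigma} to
\[
G_m=\operatorname{diag}(G,\dots,G,\I_{m-Nk}),\qquad
\beta_m=\frac{\varepsilon}{\sqrt N}\,(\beta^\top,\dots,\beta^\top,0)^\top ,
\]
with $N$ copies of each block. Neither $|\beta_m|=\varepsilon|\beta|$ nor $\tau^2=\varepsilon^2\beta^\top G^{-1}\beta$ depends on $m$. Fix $v'\in(v,v^*)$. Then fix $\varepsilon>0$ so small that $\|\Sigma-\I\|_\op\le\delta$, $\tau\le1$ and $v'\sqrt{1+\tau^2}<v^*$.

The multipliers are computed block by block, so the bias is additive over blocks. It is at most $\varepsilon\sqrt N\,v$ on every face, and it equals $\varepsilon\sqrt N\,v^*$ at $(\gamma^*,\dots,\gamma^*,0)$. With $c=\varepsilon^2Nv'^2$, Lemma~\ref{lem:bias} gives
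\[
\Sf(c)\le\exp\{-\varepsilon^2N(v'-v)^2/4\},\qquad
1-S(c)\le\exp\bigl\{-\varepsilon^2N\bigl(v^*-v'\sqrt{1+\tau^2}\bigr)^2/4\bigr\}.
\]
Since $N\ge m/(2k)$, the claim follows.
\end{proof}

\begin{remark}
\emph{(i) Fixed levels.} Once $e^{-\eta m}\le\alpha$, the largest face critical value at level $\alpha$ is at most the $c$ of the theorem. The test that uses it has size at least $1-e^{-\eta m}$. For a normal sample with covariance $\Sigma$, this test has asymptotic rejection probability at most $\alpha$ at every fixed null parameter, and yet its size is near one at every sample size.

\emph{(ii) Growth in $m$.} By Theorems~\ref{thm:one}, \ref{thm:bounds} and~\ref{thm:fail}, the supremum of $S(c)/\Sf(c)$ over $p$, $\Sigma$ and $c$ equals one for $m=1$ and is $e^{\Theta(m)}$ as $m\to\infty$. The failure occurs at arbitrarily small values of the anisotropy index of \citet{BS}.

\emph{(iii) What remains open.} We have not optimized $m_0$ or $\eta$. We do not know the smallest $m$ for which $S$ and $\Sf$ can differ, nor whether they can differ when all entries of $\Sigma$ are positive.
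\end{remark}

\subsection{Complexity of the critical value}

One might still hope for an efficient approximation to $c_\alpha$ that works for all covariance matrices. We use the following result of \citet{Zuckerman}, which builds on \citet{Hastad}: for every $\varepsilon>0$, it is NP-hard to approximate the independence number of a graph on $k$ vertices within a factor $k^{1-\varepsilon}$.

\begin{theorem}[Hardness of calibration]\label{thm:hard}
Fix $\alpha\in(0,1)$ and $\delta>0$, and let $p=1$. Given a rational positive definite $\Sigma$ with $\|\Sigma-\I\|_\op\le\delta$, it is NP-hard to compute a number in $[c_\alpha,\,m^{1/3}c_\alpha]$.
\end{theorem}

\begin{proof}
Take a graph on $k$ vertices with independence number $\iota\ge1$, and let $B$ be the identity minus its adjacency matrix. The norm of $B$ is at most $k$, both for $|\cdot|$ and for the $\ell_1$ norm $|\cdot|_1$. Put $\kappa=(2\pi)^{-1/2}$. If $x\in[0,\kappa]^k$ and $(Bx)_j>0$, then $x_j$ exceeds the sum of its neighbours' values. No two such vertices are adjacent, so
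\begin{equation}\label{eq:indep}
\sum_j\{(Bx)_j\}_+\le\kappa\iota .
\end{equation}
Equality holds when $x$ is $\kappa$ times the indicator of a maximum independent set.

Let $q\ge4$ be an integer, to be chosen in terms of $\alpha$ and $\delta$ only. Put $L=qk$ and $n=L^4$. We use one nuisance parameter for each vertex $j$, and one for each pair $(i,l)$ with $i\le k$ and $l\le n$. Thus $m=k+q^4k^5$. The symmetric matrix $G$ has unit diagonal and entries $G_{j,(i,l)}=-B_{ji}/L^3$, and its other entries vanish. Let $\beta_j=1/k$ and $\beta_{(i,l)}=0$. Then $\|G-\I\|_\op\le1/q$ and $|\beta|=k^{-1/2}$. For large $q$ and $k$, the matrix in Eq.~\eqref{eq:Sigma} satisfies $\|\Sigma-\I\|_\op\le\delta$ and $\tau\le1$. It can be written down in polynomial time.

Fix $\gamma\in[0,\infty]^m$ and let $\mu=\mu_G(X-\gamma)$. Put $y_j=\mu_j/L$ and $\bar\mu_i=n^{-1}\sum_l\mu_{(i,l)}$, so that $V(\gamma)=q\,\E|y|_1$. Eq.~\eqref{eq:kkt} reads
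\[
y_j=\Bigl\{\frac{X_j-\gamma_j}{L}+(B\bar\mu)_j\Bigr\}_+,\qquad
\mu_{(i,l)}=\Bigl\{X_{(i,l)}-\gamma_{(i,l)}+\frac{(By)_i}{L^2}\Bigr\}_+ .
\]
Let $\hat x_i=n^{-1}\sum_l(X_{(i,l)}-\gamma_{(i,l)})_+$ and $x_i=\E\hat x_i\in[0,\kappa]$. The $X_{(i,l)}$ are independent standard normal variables, so $\E|\hat x_i-x_i|\le L^{-2}$. Put $y^0_j=\{(Bx)_j-\gamma_j/L\}_+$. Then $|y^0|_1\le\kappa\iota$ by Eq.~\eqref{eq:indep}, and
\[
|y-y^0|_1\le\frac1L\sum_{j=1}^k|X_j|+k|\hat x-x|_1+\frac{k^2}{L^2}|y|_1 .
\]
Taking expectations gives $(1-q^{-2})\E|y-y^0|_1\le q^{-1}+q^{-2}+q^{-2}\kappa\iota$, and hence $\E|y-y^0|_1\le2\iota/q$.

It follows that $V(\gamma)\le(q\kappa+2)\iota$ for every $\gamma$. For a matching lower bound, fix a maximum independent set. Take $\gamma_{(i,l)}=\infty$ for $i$ outside this set, and let all other entries of $\gamma$ be zero. Then $|y^0|_1=\kappa\iota$, so $V(\gamma)\ge(q\kappa-2)\iota$.

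Choose $u$ with $e^{-u^2/4}<\min(\alpha,1-\alpha)$. By Lemma~\ref{lem:bias},
\[
\frac{(q\kappa-2)\iota-u}{\sqrt2}\le\sqrt{c_\alpha}\le(q\kappa+2)\iota+u .
\]
Since $\kappa/\sqrt2>1/4$ and $\kappa<1/2$, a large constant $q$ gives $q\iota/4\le\sqrt{c_\alpha}\le q\iota/2$. A number in $[c_\alpha,m^{1/3}c_\alpha]$ therefore determines $\iota$ within a factor $2m^{1/6}=O(k^{5/6})$, which is NP-hard.
\end{proof}

\begin{remark}
The lower bound in the proof is attained on a face, so the largest face critical value is equally hard to approximate. The theorem concerns constant critical values. It does not exclude efficient tests with data-dependent critical values, and together with Theorem~\ref{thm:fail} it gives a reason to consider them when $m$ is large.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Andrews and Guggenberger(2010)]{AG} Andrews, D.W.K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory} 26, 426--468.

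\bibitem[Batlle et al.(2023)]{Batlle} Batlle, P., Patil, P., Stanley, M., Owhadi, H. and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. arXiv:2310.02461.

\bibitem[Bertinelli Salucci(2026)]{BS} Bertinelli Salucci, C. (2026). Asymptotic distribution of the likelihood ratio test statistic with inequality-constrained nuisance parameters. arXiv:2601.03909.

\bibitem[Bertinelli Salucci et al.(2025)]{BKD} Bertinelli Salucci, C., Kvellestad, A. and De Bin, R. (2025). A note on the asymptotic distribution of the likelihood ratio test statistic under boundary conditions. arXiv:2509.00223.

\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cavaliere et al.(2025)]{CMPR} Cavaliere, G., McCloskey, A., Pedersen, R.S. and Rahbek, A. (2025). Uniform critical values for likelihood ratio tests in boundary problems. Preprint.

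\bibitem[Chernoff(1954)]{Chernoff} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

\bibitem[Fan and Shi(2023)]{FS} Fan, Y. and Shi, X. (2023). Wald, QLR, and score tests when parameters are subject to linear inequality constraints. \emph{J. Econometrics} 235, 2005--2026.

\bibitem[Fry(2026)]{Fry} Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

\bibitem[H{\aa}stad(1999)]{Hastad} H{\aa}stad, J. (1999). Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Math.} 182, 105--142.

\bibitem[Hu and Wright(1994)]{HW} Hu, X. and Wright, F.T. (1994). Likelihood ratio tests for a class of non-oblique hypotheses. \emph{Ann. Inst. Statist. Math.} 46, 137--145.

\bibitem[Karlin(1968)]{Karlin} Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

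\bibitem[Ketz(2018)]{Ketz} Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{J. Econometrics} 207, 285--306.

\bibitem[Kiddier and Gratton(2026)]{KG} Kiddier, G. and Gratton, S. (2026). Likelihood ratio tests with correlated parameters near boundaries: implications for CMB B-mode searches. arXiv:2612.20024.

\bibitem[Kopylev and Sinha(2011)]{KS} Kopylev, L. and Sinha, B. (2011). On the asymptotic distribution of likelihood ratio test when parameters lie on the boundary. \emph{Sankhy\=a B} 73, 20--41.

\bibitem[Kud\^o(1963)]{Kudo} Kud\^o, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika} 50, 403--418.

\bibitem[Lee et al.(2026)]{Lee} Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

\bibitem[Men\'endez et al.(1992)]{MRS} Men\'endez, J.A., Rueda, C. and Salvador, B. (1992). Dominance of likelihood ratio tests under cone constraints. \emph{Ann. Statist.} 20, 2087--2099.

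\bibitem[Men\'endez and Salvador(1991)]{MS} Men\'endez, J.A. and Salvador, B. (1991). Anomalies of the likelihood ratio test for testing restricted hypotheses. \emph{Ann. Statist.} 19, 889--898.

\bibitem[Mitchell et al.(2019)]{MAR} Mitchell, J.D., Allman, E.S. and Rhodes, J.A. (2019). Hypothesis testing near singularities and boundaries. \emph{Electron. J. Statist.} 13, 2150--2193.

\bibitem[Pr\'ekopa(1973)]{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[Self and Liang(1987)]{SL} Self, S.G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.} 82, 605--610.

\bibitem[Shapiro(1988)]{Shapiro} Shapiro, A. (1988). Towards a unified theory of inequality constrained testing in multivariate analysis. \emph{Internat. Statist. Rev.} 56, 49--62.

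\bibitem[Takemura and Kuriki(1997)]{TK} Takemura, A. and Kuriki, S. (1997). Weights of $\bar\chi^2$ distribution for smooth or piecewise smooth cone alternatives. \emph{Ann. Statist.} 25, 2368--2387.

\bibitem[Warrack and Robertson(1984)]{WR} Warrack, G. and Robertson, T. (1984). A likelihood ratio test regarding two nested but oblique order-restricted hypotheses. \emph{J. Amer. Statist. Assoc.} 79, 881--886.

\bibitem[Zuckerman(2007)]{Zuckerman} Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing} 3, 103--128.

\end{thebibliography}

\appendix
\section*{Appendix 1}
\subsection*{Proofs of the lemmas}

\noindent\textbf{Lemma \ref{lem:vd}}
\begin{proof}
Let $t=\min\{\bar a(\gamma_1),\bar a(\gamma_2)\}$ and $f=a-t$. The set $\{f>0\}$ is an interval. If it has measure zero, then $\bar a(\gamma_1)\ge t$ forces $f=0$ almost everywhere, and we are done.

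Otherwise put $g_j(s)=\varphi(s-\gamma_j)/\varphi(s-\gamma)$. Both functions are positive and convex, $g_1$ is strictly decreasing, and $g_2$ is strictly increasing. We can choose $u_1,u_2\ge0$ so that the concave function $1-u_1g_1-u_2g_2$ vanishes at the finite endpoints of the interval. Here we take $u_1=0$ if the interval is unbounded below, and $u_2=0$ if it is unbounded above. This function is nonnegative on the interval and nonpositive outside it, so its product with $f$ is nonnegative. Integrating the product against $\varphi(s-\gamma)$ gives
\[
\bar a(\gamma)-t\ge u_1\{\bar a(\gamma_1)-t\}+u_2\{\bar a(\gamma_2)-t\}\ge0. \qedhere
\]
\end{proof}

\noindent\textbf{Lemma \ref{lem:path}}
\begin{proof}
(a) Let $u=P_{C_0+L_A}W$ and $v=P_{D_A}W$. Then $u+v\in C+L_A$ and $\langle u,v\rangle\le0$. By Eq.~\eqref{eq:var},
\[
\|P_{C+L_A}W\|^2\ge2\langle W,u+v\rangle-\|u+v\|^2\ge\|u\|^2+\|v\|^2 .
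\]
Subtracting $\|u\|^2$ gives the claim.

(b) Let $x=P_CZ$, $u=P_{C_0}x$ and $v=x-u$. Then $v\in C_0^\circ$ and $u\perp v$. Put $B=\{i:u_i>0\}$. Every term of $\sum_iu_i\langle v,e_i\rangle=0$ is nonpositive, so $v\perp L_B$. Also $v\in C+L_B$, and hence $v\in D_B$. By Eq.~\eqref{eq:var},
\[
\|P_CZ\|^2=\{2\langle Z,u\rangle-\|u\|^2\}+\{2\langle Z,v\rangle-\|v\|^2\}\le\|P_{C_0}Z\|^2+\|P_{D_B}Z\|^2 .
\]

To obtain the first inequality of (b), we show that $D_B\subseteq D_A$ for some $A\in\cA$. Let $A=\{i\in\cN:e_i\perp D_B\}$. Then $A\supseteq B$ and $D_B\subseteq D_A$. By summing suitable elements of $D_B$, we find $v'\in D_B$ with $\langle v',e_i\rangle<0$ for all $i\in\cN\setminus A$. Add to $v'$ a small positive multiple of the vector in $L_A^\perp$ whose coordinates outside $A$ all equal one. The result satisfies all the inequalities of $D_A$ strictly, so $A\in\cA$.

Finally, $D_A\subseteq C_0^\circ$ and $Z-W\in C_0$. Thus $\langle Z,v\rangle\le\langle W,v\rangle$ for all $v\in D_A$, and Eq.~\eqref{eq:var} gives the second inequality.
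\end{proof}

\noindent\textbf{Lemma \ref{lem:lead}}
\begin{proof}
The set $E=B\setminus A$ is nonempty, because $|A|=|B|$. We first show that, for some $i\in E$, the coordinate $v\mapsto v_i$ is not identically zero on $L_B^\perp$. If this fails, then $\Sigma_{ij}=0$ for all $i\in E$ and $j\notin B$. Take any $v=\Sigma t\in D_A$. As $t_A=0$, we get $v_E=\Sigma_{EE}t_E$. But $v_E\ge0$ and $t_E\le0$, so $t_E^\top\Sigma_{EE}t_E\le0$ and $t_E=0$. Then no vector satisfies the inequalities of $D_A$ strictly, which contradicts $A\in\cA$.

Fix such an $i$. Since $i\in\cN\setminus A$, we have $\langle v,e_i\rangle<0$ on the relative interior of $D_A$.

Suppose that $v_i>0$ for some $v$ in the relative interior of $D_B$, and put $B'=B\setminus\{i\}$. For small $\varepsilon>0$, the vector $v-\varepsilon\Sigma e_i$ lies in $L_{B'}^\perp$ and satisfies all the inequalities of $D_{B'}$ strictly. Hence $B'\in\cA$ and $K-|B'|=d+1$, which is impossible. So $v_i\le0$ on the relative interior of $D_B$. This set is open in $L_B^\perp$ and the functional is nonzero there, so the inequality is strict.
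\end{proof}

\noindent\textbf{Lemma \ref{lem:bias}}
\begin{proof}
Let $M(x)=\max_{\mu\ge0}(2\mu^\top x-\mu^\top G\mu)$. This function is convex, with gradient $2\mu_G(x)$. By quadratic programming duality, it equals $\min\{y^\top G^{-1}y:y\ge x\}$. The vector $\mu_G(x)$ is the projection of $G^{-1}x$ on the orthant in the metric defined by $G$. Projections are contractions, so
\begin{equation}\label{eq:lip}
|\beta^\top\mu_G(x)-\beta^\top\mu_G(x')|\le\tau\,|G^{-1/2}(x-x')| .
\end{equation}

Put $\xi=W_1$ and $X=\beta\xi-W_\cN$. These are independent, with laws $N(0,1)$ and $N_m(0,G)$. For $x=(t,x_\cN)$ we have $\|W-x\|^2=(\xi-t)^2+y^\top G^{-1}y$, where $y=X+x_\cN-t\beta$. For finite $\gamma$, minimizing over $x_\cN\ge-\gamma$ gives
\[
\lambda_\gamma=\max_{t\ge0}\bigl\{2t\xi-t^2+M(X-\gamma)-M(X-\gamma-t\beta)\bigr\}.
\]
By convexity and Eq.~\eqref{eq:lip},
\[
2t\beta^\top\mu_G(x)-\tau^2t^2\le M(x)-M(x-t\beta)\le2t\beta^\top\mu_G(x).
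\]
With $T=\xi+\beta^\top\mu_G(X-\gamma)$, it follows that
\[
T_+^2/(1+\tau^2)\le\lambda_\gamma\le T_+^2 .
\]
By Eq.~\eqref{eq:lip}, $T$ is a $\sqrt2$-Lipschitz function of the standard Gaussian vector $(\xi,G^{-1/2}X)$. Both facts extend to infinite entries of $\gamma$ by taking pointwise limits, and $\E T=V(\gamma)$. For an $\ell$-Lipschitz function of a standard Gaussian vector, each one-sided deviation of at least $u$ from the mean has probability at most $e^{-u^2/(2\ell^2)}$ \citep[Theorem 5.6]{BLM}. This gives both bounds.
\end{proof}

\noindent\textbf{Lemma \ref{lem:block}}
\begin{proof}
Fix $0<s\le\min(1/10,\delta/3)$. We shall choose $\vartheta\in(0,1)$, then $g\in(0,s]$, and then a large even integer $n$. There are $k=n+2$ coordinates, labelled $a,b,1,\dots,n$. Let $\one=(1,1)^\top$ and $t_j=(-1)^js/\sqrt n$, and put
\[
H=\begin{pmatrix}1&g\\ g&1\end{pmatrix},\qquad
G=\begin{pmatrix}H+\frac{s^2}{2}\one\one^\top&\one t^\top\\ t\one^\top&\I_n\end{pmatrix},\qquad
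\beta=\Bigl(g\vartheta,\,1,\,\tfrac1{\sqrt n},\dots,\tfrac1{\sqrt n}\Bigr)^\top .
\]
Then $\|G-\I\|_\op\le g+s^2+\sqrt2\,s\le3s$ and $|\beta|\le\sqrt3$.

\medskip
\noindent\emph{Step 1: the bias is largest when $\gamma_1=\dots=\gamma_n=0$.}
The map $x\mapsto\beta^\top\mu_G(x)$ is continuous and piecewise linear. Where $\mu_G(x)$ has support $J$, it equals $u^\top x$, with $u_J=G_{JJ}^{-1}\beta_J$ and $u=0$ outside $J$. Since $\|G_{JJ}^{-1}\|_\op\le2$, we have $|u|\le2\sqrt3$. For $j\in J\cap\{1,\dots,n\}$,
\[
u_j=n^{-1/2}-t_j(u_a+u_b)\ge n^{-1/2}(1-2\sqrt6\,s)>0 .
\]
The map is thus nondecreasing in $x_1,\dots,x_n$, and
\[
V(\gamma)\le V_n(\gamma_a,\gamma_b):=V(\gamma_a,\gamma_b,0,\dots,0).
\]
It suffices to find a finite $\gamma_a^*\ge0$ such that $V_n(\gamma_a^*,0)$ exceeds the four values of $V_n$ on $\{0,\infty\}^2$.

\medskip
\noindent\emph{Step 2: the limit $n\to\infty$.}
Let $Y\sim N_2(0,\Gamma)$ with $\Gamma=H-\frac{s^2}{2\pi}\one\one^\top$. We claim that, for each $\gamma'=(\gamma_a,\gamma_b)\in[0,\infty]^2$,
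\begin{equation}\label{eq:limit}
V_n(\gamma')-\sqrt{n/(2\pi)}\ \longrightarrow\ V_\infty(\gamma'):=\E\,(g\vartheta,1)\,\mu_H(Y-\gamma').
\end{equation}

The variables $X_1,\dots,X_n$ are independent standard normal. They are independent of $Y^0=(X_a,X_b)^\top-\one\sum_jt_jX_j$, which has law $N_2(0,H-\frac{s^2}2\one\one^\top)$. Put
\[
Y^{(n)}=(X_a,X_b)^\top-\one\sum_jt_j(X_j)_+=Y^0+\one\sum_jt_j\min(X_j,0).
\]
We have $\sum_jt_j=0$ and $\operatorname{Var}\min(X_j,0)=\frac12-\frac1{2\pi}$. So $Y^{(n)}$ has mean zero and covariance $\Gamma$, and it converges in distribution to $Y$ by the central limit theorem.

Let $\mu=\mu_G(X-(\gamma',0))$, $r=(\mu_a,\mu_b)^\top$ and $\sigma=\mu_a+\mu_b$. By Eq.~\eqref{eq:kkt}, $\mu_j=(X_j-t_j\sigma)_+$ for $1\le j\le n$. Write $\zeta_j=\mu_j-(X_j)_+$, so that $|\zeta_j|\le|t_j|\sigma$. Rows $a$ and $b$ of Eq.~\eqref{eq:kkt} say that
\begin{equation}\label{eq:r}
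r=\mu_H\bigl(Y^{(n)}-\gamma'-\Delta_n\one\bigr),\qquad \Delta_n=\frac{s^2}{2}\sigma+\sum_jt_j\zeta_j .
\end{equation}
Since $\Delta_n\ge-s^2\sigma/2$ and $\gamma'\ge0$, the complementarity condition gives
\[
r^\top Y^{(n)}\ge r^\top Hr+\sigma\Delta_n\ge(1-g-s^2)|r|^2\ge|r|^2/2 .
\]
Hence $|r|\le2|Y^{(n)}|$, so $r$ and $\sigma$ are bounded in $L^2$.

Next, $\zeta_j=-t_j\sigma\,1\{X_j>0\}$ unless $|X_j|\le s\sigma/\sqrt n$. For the exceptional indices the two sides differ by at most $|t_j|\sigma$. Their proportion tends to zero in probability, because $\sigma$ is tight. The law of large numbers now gives
\begin{align*}
\Delta_n&=s^2\sigma\Bigl(\frac12-\frac1n\sum_j1\{X_j>0\}\Bigr)+o_P(1)=o_P(1),\\
\frac1{\sqrt n}\sum_j\zeta_j&=-\frac{s\sigma}{n}\sum_j(-1)^j1\{X_j>0\}+o_P(1)=o_P(1).
\end{align*}
The left side of the second line is at most $s\sigma$ in absolute value, so its expectation tends to zero. By Eq.~\eqref{eq:r}, the continuity of $\mu_H$ and uniform integrability, $\E r\to\E\mu_H(Y-\gamma')$. Finally,
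\[
\beta^\top\mu=(g\vartheta,1)\,r+\frac1{\sqrt n}\sum_j(X_j)_++\frac1{\sqrt n}\sum_j\zeta_j ,
\]
and taking expectations proves Eq.~\eqref{eq:limit}.

\medskip
\noindent\emph{Step 3: small $g$.}
The number $v_0=\E(Y_a)_+=\E(Y_b)_+$ is positive and does not depend on $g$. Three of the four face values are
\[
V_\infty(\infty,0)=v_0,\qquad V_\infty(0,\infty)=g\vartheta v_0<v_0,\qquad V_\infty(\infty,\infty)=0 .
\]
For finite $\gamma_a\ge0$ and $\gamma_b=0$, the vector $r=\mu_H(Y-\gamma')$ satisfies
\[
r_a=(Y_a-\gamma_a-gr_b)_+,\qquad r_b=(Y_b-gr_a)_+=(Y_b)_+-\min\{gr_a,(Y_b)_+\}.
\]
Realize $Y$ as $\Gamma^{1/2}$ times a fixed standard Gaussian vector, and let $g\downarrow0$. By dominated convergence,
\[
\frac{V_\infty(\gamma_a,0)-v_0}{g}
=\E\bigl[\vartheta r_a-\min\{r_a,(Y_b)_+/g\}\bigr]
\ \longrightarrow\ \Psi(\gamma_a):=\E\bigl[(\tilde Y_a-\gamma_a)_+\{\vartheta-f(\tilde Y_a)\}\bigr].
\]
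Here $\tilde Y\sim N_2(0,\I_2-\frac{s^2}{2\pi}\one\one^\top)$ and $f(y)=\Pr(\tilde Y_b>0\mid\tilde Y_a=y)$.

The coordinates of $\tilde Y$ are negatively correlated, so $f$ is positive and decreases to zero as $y\to\infty$. It depends only on $s$. Choose $\vartheta\in(0,1)$ so small that $\Psi(0)<0$. Choose $\gamma_a^*>0$ with $f(\gamma_a^*)<\vartheta$, so that $\Psi(\gamma_a^*)>0$. For sufficiently small $g>0$,
\[
V_\infty(\gamma_a^*,0)>v_0>V_\infty(0,0).
\]
Thus $V_\infty(\gamma_a^*,0)$ exceeds all four face values. Fix such a $g$. By Eq.~\eqref{eq:limit} at these five points, the same holds for $V_n$ when $n$ is large, and Step 1 completes the proof.
\end{proof}

\end{document}
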